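# How Many Folds Does Unbiased GMM Model Selection Need? A Sharp Threshold for Rules Based on Fold Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation (CV) compares two models estimated by the generalized method of moments (GMM) through their sample moments on $r$ folds. We ask how large $r$ must be before some rule based on these fold moments is unbiased, meaning that it never favors the worse model, and is better than a coin toss. For linear Gaussian moments with unknown nonsingular covariance, fixed weights, and $d_1,d_2\ge1$ overidentifying restrictions, the answer is exactly $\min\{4,\,1+\max(d_1,d_2)\}$. With fewer folds, every such rule whose rejection probability is constant under equal fit has power equal to its size. With four folds, a single randomized CV rule is strictly unbiased for any number of moments. For smooth nonlinear models with root-$T$ consistent estimators and a nonsingular central limit theorem for the folds, the same rule has asymptotically exact size whether or not the models are misspecified. It detects differences in fit at the optimal rate and needs no covariance estimate.

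## 1 INTRODUCTION

Empirical conclusions drawn from a structural model depend on which model was chosen. For GMM models, the usual comparison is between minimized objective functions (Rivers and Vuong, 2002). Komiyama and Shimao (2018) point out that this rewards flexibility, and propose to compare objectives on held-out folds. They prove that CV eventually rejects a globally misspecified model in favor of a correct one. They also give a normal approximation for a CV test of equal fit, assuming that both models are misspecified and that a consistent covariance estimator is available. Their theory allows any fixed number of folds. Their instrumental variable experiments use two, and their application uses three.

When both models are nearly correct, a CV score reflects the noise in a model's moments as well as its fit. CV can then prefer the worse model with probability close to one. The mean of the score is easy to repair, because the product of moments from two different folds is unbiased for the squared population moment. One might therefore expect that some correction of two-fold CV also repairs the decision.

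We show that this is generally false, and we determine the number of folds at which it becomes possible. Let $d_1,d_2\ge 1$ be the numbers of overidentifying restrictions, and put
$$
r_*=\min\{4,\;1+\max(d_1,d_2)\}.
$$

We first prove a lower bound for linear Gaussian moments with unknown covariance. If $r<r_*$, every unbiased selection rule based on the fold moments picks each model with probability one half, however different their fits are. Likewise, every test based on these moments with constant null rejection probability has no power. The bound covers arbitrary functions of the fold moments, including jackknifed, penalized and self-normalized scores.

Second, we show that $r_*$ folds are enough in the same setting. For $r\ge4$ we form four random orthogonal combinations of the folds, train a multiplier on two of them, and validate on the other two. The resulting rule is strictly unbiased and does not depend on the number of moments.

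Finally, we extend this rule to smooth nonlinear models and dependent data, under the regularity conditions in Section 4. The test needs neither the misspecification of both models nor the covariance estimator required by Komiyama and Shimao.

The failure of the normal approximation under correct specification is discussed by Hall and Pelletier (2011). Duarte et al. (2024) relate it to weak instruments and give a diagnostic. Shi (2015), Schennach and Wilhelm (2017) and Liao and Shi (2020) restore the size of Vuong-type tests using estimated variances. Bei and Navjeevan (2026) prove impossibility results near degenerate points, including low local power of similar tests, in a limit experiment with known covariance. Van Garderen and van Giersbergen (2021) construct similar tests for a product of two normal means with known variances. Our obstruction is different: it comes from the unknown covariance and removes power at every alternative.

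Inference from a fixed number of group averages follows Ibragimov and Müller (2010). The classical construction of similar tests for polynomial hypotheses is the differential method of Wijsman (1958), developed by Linnik (1968). Applied directly here, it needs a nonsingular sample covariance, and hence more folds than the two models have moments in total. To our knowledge, neither the lower bound nor a construction with a bounded number of folds was known.

Section 2 gives the setup and the lower bound. Section 3 constructs rules that attain it. Section 4 treats nonlinear models, and Section 5 concludes.

## 2 LOWER BOUND ON THE NUMBER OF FOLDS

### 2.1 Setup

The data $v_1,\dots,v_T$ are stationary. Model $\mathcal M_i$, $i=1,2$, has $p_i$ parameters and a moment function $f^{(i)}(v_t,\theta^{(i)})\in\mathbb R^{q_i}$. Write
$$
d_i=q_i-p_i\ge1,\qquad d=\max(d_1,d_2),\qquad m=q_1+q_2 .
$$
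We use identity weights. Any fixed positive definite weights reduce to this case by a linear change of the moments. The lack of fit of $\mathcal M_i$ is
$$
Q_0^{(i)}=\min_\theta|\mathbb E f^{(i)}(v_t,\theta)|^2,
$$
and the null hypothesis is $\mathrm H_0: Q_0^{(1)}=Q_0^{(2)}$.

The vector of $r$ ones is $\mathbf 1$. The constant $C$ may change from line to line.

### 2.2 Fold rules

Let $T=rn$, and split the sample into $r$ consecutive folds of size $n$. Let $\bar f_j^{(i)}(\theta)$ be the average of $f^{(i)}(v_t,\theta)$ over fold $j$.

A *fold rule* is a measurable function $\phi\in[0,1]$ of the $2r$ maps $\theta\mapsto\bar f^{(i)}_j(\theta)$. Its value is the probability of deciding that $\mathcal M_2$ is better. The rule may depend on $T$ and on the form of the two models. Leave-$k$-out $r$-fold CV with fixed weights is a fold rule, and so is the in-sample comparison.

**Definition 1 (Gaussian design).** The observations $v_t=(v_t^{(1)},v_t^{(2)})\in\mathbb R^m$ are independent $N(\mu/\sqrt n,\Sigma)$. Both $\mu\in\mathbb R^m$ and $\Sigma\succ0$ are unknown. The moment functions are
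$$
f^{(i)}(v_t,\theta^{(i)})=v_t^{(i)}-G_i\theta^{(i)},\qquad\theta^{(i)}\in\mathbb R^{p_i},
$$
where $G_i$ is known and has full column rank.

In this design a fold rule is a function of the scaled fold averages $X_1,\dots,X_r$, which are independent $N(\mu,\Sigma)$. Let $J_i$ project onto the orthogonal complement of the range of $G_i$, and put
$$
J=\operatorname{diag}(J_1,J_2),\qquad A=\operatorname{diag}(J_1,-J_2),\qquad \Delta(\mu)=\mu'A\mu .
$$
Then $\Delta(\mu)=n(Q_0^{(1)}-Q_0^{(2)})$. The matrix $A$ has $d_1$ eigenvalues equal to $1$ and $d_2$ equal to $-1$, and the rest are zero. Write $\beta(\mu,\Sigma)=\mathbb E\phi$.

**Definition 2.** Fix $\alpha\in(0,1)$. A fold rule is

- *exact* if $\beta=\alpha$ whenever $\Delta(\mu)=0$;
- *unbiased* if $(\beta-\alpha)\Delta(\mu)\ge0$ everywhere;
- *strictly unbiased* if $\operatorname{sgn}(\beta-\alpha)=\operatorname{sgn}\Delta(\mu)$ everywhere;
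- *trivial* if $\beta\equiv\alpha$.

Model selection corresponds to $\alpha=1/2$, and one-sided testing to small $\alpha$. An unbiased rule is exact, because $\beta$ is continuous and $\Delta$ takes both signs near each of its zeros.

Ordinary CV is biased for every $(k,r)$. To see this, let $\mathcal M_2$ be correct, let $\mathcal M_1$ be misspecified, and take $\Sigma=\operatorname{diag}(I,\tau I)$. The score of $\mathcal M_2$ is distributed as $\tau$ times a fixed positive random variable. As $\tau\to\infty$, CV chooses $\mathcal M_1$ with probability tending to one.

### 2.3 Triviality below the threshold

**Theorem 1.** *Consider a Gaussian design with $r<r_*$, that is, $r\le3$ and $r\le d$. Then every exact fold rule is trivial. The same holds if $\beta=\alpha$ is required only at the null points in a neighborhood of one point $(0,\Sigma_0)$.*

**Corollary 1.** *Under the same conditions, let $\phi_T$ be fold rules with power functions $\beta_T$. Suppose that one of the following holds:*

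1. *$\beta_T(\mu,\Sigma)\to\alpha$ whenever $\Delta(\mu)=0$;*
2. *$\liminf_T\,(\beta_T(\mu,\Sigma)-\alpha)\Delta(\mu)\ge0$ for every $(\mu,\Sigma)$.*

*Then $\beta_T(\mu,\Sigma)\to\alpha$ for every $(\mu,\Sigma)$.*

**Remark 1.** A fixed $\mu$ represents lack of fit of order $1/T$, so Corollary 1 is compatible with the consistency of CV under global misspecification. Theorem 1 does not exclude conservative tests. Nor does it cover procedures that estimate $\Sigma$ from variation within the folds.

### Proof of Theorem 1

The proof divides the leading term of $\beta-\alpha$ by $\Delta$ and studies the quotient in the frequency domain. Division uses up two folds, so with $r\le3$ only frequencies of rank at most one remain. Such a quotient cannot decay faster than $\tau^{-1/2}$ when noise of variance $\tau$ is added in a random direction. Boundedness of the rule forces decay of order $\tau^{-1}$.

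Suppose that $\phi$ satisfies the hypothesis and is not trivial. Put $\psi=\phi-\alpha$ and $b=\beta-\alpha$. Regard $\psi$ as a bounded function on $r\times m$ matrices. Its suitably normalized Fourier transform is a tempered distribution $F$ in the variable $\Xi\in\mathbb R^{r\times m}$, and
$$
b(\mu,\Sigma)=\langle F,\;e^{i\mathbf 1'\Xi\mu}E_\Sigma\rangle,\qquad E_\Sigma(\Xi)=e^{-\operatorname{tr}(\Sigma\,\Xi'\Xi)/2}. \tag{1}
$$
For a polynomial $P$ in a symmetric matrix $M$, let $P(\mathsf M)$ be the constant-coefficient differential operator in $\Sigma$ that multiplies $e^{-\operatorname{tr}(\Sigma M)/2}$ by $P(M)$. In (1), it multiplies $F$ by $P(\Xi'\Xi)$.

The function $b$ is real analytic, and entire in $\mu$. Expand it as $\sum_kB_k(\mu,\Sigma)$, with $B_k$ homogeneous of degree $k$ in $\mu$. If $\Delta(\mu)=0$ and $\Sigma$ is near $\Sigma_0$, then $b(s\mu,\Sigma)=0$ for small $s$. Hence each $B_k(\mu,\Sigma)$ vanishes for these $\Sigma$, and by analyticity for all $\Sigma$.

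A polynomial that vanishes on the real zeros of $\Delta$ is divisible by $\Delta$. Indeed, choose coordinates in which $\Delta=\mu_1^2-R(\mu_2,\dots,\mu_m)$. The remainder after division is affine in $\mu_1$. It has two roots over each point of the nonempty open set $\{R>0\}$, so it is zero.

Let $\ell$ be the least degree with $B_\ell\not\equiv0$. It follows that $\ell\ge2$ and
$$
B_\ell(\cdot,\Sigma)=\Delta\cdot c_0(\Sigma).
$$
Here $c_0(\Sigma)$ lies in the finite-dimensional space $\mathcal P$ of homogeneous polynomials of degree $\ell-2$. We measure polynomials by the Euclidean norm of their coefficients, and write $\partial_w$ for differentiation in $\mu$ along $w$. Three lemmas prepare the contradiction.

**Lemma 1.** *Let $p\ne0$ be a polynomial. If $Aw\ne0$, then $\partial_w(\Delta p)\ne0$. If $\Delta(w)\ne0$, then $\partial_w^2(\Delta p)\ne0$.*

*Proof.* View $\Delta(\mu+sw)=\Delta(\mu)+2s\,w'A\mu+s^2\Delta(w)$ as a polynomial in $s$ over $\mathbb R[\mu]$. Its degree is at least one in the first case and two in the second. Degrees add under multiplication. ∎

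**Lemma 2 (reduction to rank one).** *There are a polynomial $\Pi$ and a vector $H$ of tempered distributions such that*
$$
c(\Sigma):=\Pi(\mathsf M)c_0(\Sigma)=\langle H,E_\Sigma\rangle
$$
*is not identically zero, and the product of $H$ with every $2\times2$ minor of $\Xi'\Xi$ is zero.*

*Proof.* *Step 1: differential equations.* Consider the bordered matrix
$$
N_a(\xi,M)=\begin{pmatrix}a&\xi'\\ \xi&M\end{pmatrix}.
$$
We have $N_r(\Xi'\mathbf 1,\Xi'\Xi)=[\mathbf 1,\Xi]'[\mathbf 1,\Xi]$, which has rank at most $r$. By (1), every minor of order $r+1$ of $N_r(-i\partial_\mu,\mathsf M)$ annihilates $b$.

A minor that avoids the corner entry is homogeneous in $\xi$, so it annihilates each $B_k$. A minor that contains the corner has the form $rR_0(M)+R_2(\xi,M)$. Here $R_2$ is the corresponding minor of $N_0$ and is quadratic in $\xi$. Since $B_{\ell-2}\equiv0$, the terms of degree $\ell-2$ show that $R_2$ annihilates $B_\ell$. Thus all minors of order $r+1$ of $N_0(\partial_\mu,\mathsf M)$ annihilate $\Delta c_0$. The factor $-i$ can be dropped by homogeneity.

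For real symmetric $M$, let $\mathcal L(M)$ send $p\in\mathcal P$ to the list obtained by applying these minors of $N_0(\partial_\mu,M)$ to $\Delta p$. In monomial bases, $\mathcal L(M)$ is a matrix of real polynomials in $M$. We have shown that $\mathcal L(\mathsf M)c_0=0$.

*Step 2: $\mathcal L(M)$ is injective if $\operatorname{rank}M\ge r-1$.* By the Cauchy–Binet formula, a minor formed in any basis is a linear combination of the original minors. Let $e_0$ denote the border coordinate. Let $x_1,x_2,\dots$ be orthonormal eigenvectors of $M$ with nonzero eigenvalues $\lambda_1,\lambda_2,\dots$.

- If $\operatorname{rank}M\ge r+1$, one of the minors is a nonzero constant.
- If $\operatorname{rank}M=r$, then $\dim\ker M=m-r>m-d_1-d_2$. So some $w\in\ker M$ has $Aw\ne0$. The minor with rows $e_0,x_1,\dots,x_r$ and columns $w,x_1,\dots,x_r$ is $\lambda_1\cdots\lambda_r\,\partial_w$.
- If $\operatorname{rank}M=r-1$, then $\dim\ker M=m-r+1>m-d$. So $\ker M$ contains a vector $w\ne0$ from a $d$-dimensional subspace on which $\Delta$ is definite. The minor with rows and columns $e_0,w,x_1,\dots,x_{r-1}$ is $-\lambda_1\cdots\lambda_{r-1}\,\partial_w^2$.

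Injectivity is immediate in the first case and follows from Lemma 1 in the other two.

Put $P=\det(\mathcal L'\mathcal L)$. Multiplying $\mathcal L(\mathsf M)c_0=0$ by $\operatorname{adj}(\mathcal L'\mathcal L)\mathcal L'$ gives $P(\mathsf M)c_0=0$. Moreover, $P(M)$ can vanish only where $\operatorname{rank}M\le r-2\le1$.

*Step 3: support.* The coefficients of $c_0$ are fixed linear combinations of those of $B_\ell$. By (1), $c_0(\Sigma)=\langle H_0,E_\Sigma\rangle$ for a vector $H_0$ of tempered distributions. Averaging over $\Xi\mapsto O\Xi$, $O\in\mathrm O(r)$, we may assume that $H_0$ is invariant.

An invariant tempered distribution that annihilates every $E_\Sigma$ is zero. To see this, differentiate at $\Sigma=I$. The distribution then annihilates $E_I$ times any polynomial in $\Xi'\Xi$. These are all the invariant polynomials (Weyl, 1939). By invariance it annihilates $E_I$ times every polynomial, and such functions are dense in the Schwartz space.

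Therefore $P(\Xi'\Xi)H_0=0$, and $H_0$ is supported on matrices of rank at most one.

*Step 4: transverse derivatives.* The transform of a bounded function can contain derivatives transverse to its support, as in the example of Schwartz (1948). We remove them as follows. The distribution $H_0$ has some finite order $k$. It is annihilated by any smooth function whose derivatives through order $k$ vanish on its support (Hörmander, 1990, Theorem 2.3.3, applied locally). In particular, it is annihilated by every product of $k+1$ minors of order two of $\Xi'\Xi$.

Choose a longest product $\Pi$ of such minors, possibly empty, for which $H=\Pi(\Xi'\Xi)H_0$ is nonzero. Every further minor annihilates $H$. Since $H$ is invariant, Step 3 shows that $c\not\equiv0$. ∎

**Lemma 3 (decay).** *Fix $\Sigma\succ0$. There are finite constants $C$ and $C_w$ such that, for all $\tau>0$,*
$$
\|c(\Sigma+\tau ww')\|\le \frac{C}{|w|\sqrt\tau}\qquad\text{if }0\ne w\in\operatorname{range}A, \tag{2}
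$$
$$
\|c(\Sigma+\Gamma)\|\le \frac{C_w}{\tau}\qquad\text{if }\Delta(w)\ne0\text{ and }\Gamma\succeq\tau ww'. \tag{3}
$$

*Proof.* The function $\Psi(x)=\langle F,e^{i\operatorname{tr}(\Xi'x)}\Pi(\Xi'\Xi)E_\Sigma\rangle$ is the convolution of $\psi$ with a Schwartz function. Each of its derivatives is therefore bounded. If $\Gamma\succeq\tau ww'$, then
$$
(\Pi(\mathsf M)b)(\mu,\Sigma+\Gamma)=\mathbb E\,\Psi(\mathbf 1\mu'+\sqrt\tau\,zw'+Y).
$$
Here $z\sim N(0,I_r)$, and the rows of $Y$ are independent $N(0,\Gamma-\tau ww')$, independent of $z$.

Replacing $\mu$ by $\mu+sw$ amounts to shifting $z$ by $s\mathbf 1/\sqrt\tau$. Each derivative $\partial_w$ can thus be placed on the density of $z$, where it contributes a factor $\tau^{-1/2}$. Take $k$ derivatives in this way, place $\ell-k$ coordinate derivatives on $\Psi$, and set $\mu=0$. This gives
$$
\|\partial_w^k(\Delta\cdot c(\Sigma+\Gamma))\|\le C\tau^{-k/2},\qquad k=1,2,
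$$
with $C$ independent of $w$, $\tau$ and $\Gamma$.

By Lemma 1 and compactness of the unit sphere, $|w|\,\|p\|\le C\|\partial_w(\Delta p)\|$ for $p\in\mathcal P$ and $w\in\operatorname{range}A$. This proves (2). The second assertion of Lemma 1 proves (3). ∎

*Proof of Theorem 1.* Let $w\sim N(0,J)$ and $z\sim N(0,1)$, and write $M=\Xi'\Xi$. Gaussian integration gives
$$
\mathbb E\,E_{\Sigma+\tau ww'}=P_1^{-1/2}E_\Sigma,\qquad \mathbb E\,E_{\Sigma+\tau z^2J}=P_2^{-1/2}E_\Sigma,
$$
where $P_1=\det(I+\tau JMJ)$ and $P_2=1+\tau\operatorname{tr}(JM)$. Both expectations converge in the Schwartz space.

The difference $P_1-P_2$ lies in the ideal generated by the $2\times2$ minors of $M$. Also,
$$
P_1^{-1/2}-P_2^{-1/2}=\frac{P_2-P_1}{\sqrt{P_1P_2}\,(\sqrt{P_1}+\sqrt{P_2})}.
$$
Since $P_1,P_2\ge1$, the reciprocal of the denominator is smooth in $\Xi$, with derivatives of polynomial growth. Lemma 2 therefore yields
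$$
\mathbb E\,c(\Sigma+\tau ww')=\mathbb E\,c(\Sigma+\tau z^2J). \tag{4}
$$

Multiply (4) by $\sqrt\tau$ and let $\tau\to\infty$. On the left, the integrand tends to zero almost surely by (3). By (2) it is dominated by $C/|w|$, which is integrable because $J$ has rank at least two. So the left side tends to zero.

Applying (3) to a unit eigenvector of $A$ with eigenvalue one gives $\|c(\Sigma+tJ)\|\le C/(1+t)$. Hence the right side satisfies
$$
\frac1{\sqrt{2\pi}}\int e^{-s^2/(2\tau)}c(\Sigma+s^2J)\,ds\;\longrightarrow\;\frac1{\sqrt{2\pi}}\int c(\Sigma+s^2J)\,ds .
$$
The last integral must vanish for every $\Sigma\succ0$.

Fix $\Sigma$ and put $u(y)=c(\Sigma+yJ)$. Applying this conclusion at $\Sigma+tJ$, we get
$$
\int_t^\infty u(y)(y-t)^{-1/2}\,dy=0\qquad\text{for all }t\ge0.
$$
For $a>0$, multiply by $t^{-1/2}-(t-a)^{-1/2}1\{t>a\}$ and integrate over $t>0$. This weight is integrable and $\|u(y)\|\le C/(1+y)$, so Fubini's theorem applies. The result is $\pi\int_0^au(y)\,dy=0$. Hence $c(\Sigma)=u(0)=0$ for every $\Sigma$, contradicting Lemma 2. ∎

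*Proof of Corollary 1.* Every subsequence of $\phi_T$ has a further subsequence that converges weak-star in $L^\infty(\mathbb R^{r\times m})$ to a rule $\phi$. Along it, the power functions converge pointwise. The limit rule is exact under condition 1, and unbiased, hence exact, under condition 2. By Theorem 1 its power is identically $\alpha$. ∎

## 3 UNBIASED CROSS-VALIDATION AT THE THRESHOLD

### 3.1 The rule with four or more folds

Let $r\ge4$. The rule depends on the data only through the symmetric $r\times r$ matrix
$$
K_{jl}=X_j'AX_l .
$$
Its off-diagonal entries are unbiased for $\Delta(\mu)$, a familiar device in high-dimensional testing (Chen and Qin, 2010). Multiplying such an entry by an independent nonnegative weight preserves the sign of its mean. The difficulty is to obtain a rejection probability in $[0,1]$, since the product is unbounded. We achieve this by averaging over rotated splits.

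**Algorithm 1.** The inputs are a symmetric matrix $K$, a level $\alpha$, and a constant $\epsilon\in(0,1/2]$.

1. Let $U=(u_1,\dots,u_4)$ be a uniformly distributed orthonormal frame in $\mathbb R^r$, conditioned on $\mathbf 1'u_i\ge1/2$ for all $i$. Put $a_i=u_i/(\mathbf 1'u_i)$ and $L_{ij}=a_i'Ka_j$.
2. From the training block $(L_{ij})_{i,j\in\{3,4\}}$, compute
$$
h=L_{34},\qquad \delta=\max(|L_{33}-h|,|L_{44}-h|),\qquad D=L_{33}L_{44}-h^2 .
$$
3. If $hD=0$, set $\omega=g=0$. Otherwise set
$$
\rho=\frac{\delta}{|hD|^{1/3}},\qquad \omega=\Big(1-\frac\rho\epsilon\Big)_+,\qquad
g=\frac{\omega}{|h|}\times\begin{cases}1-\alpha,&h>0,\\ \alpha,&h<0.\end{cases}
$$
4. Validate on the other two combinations and average over splits:
$$
\phi(K)=\alpha+\mathbb E_U[L_{12}\,g].
$$

The conditioning event has positive probability. The vectors $a_i$ are orthogonal, with $\mathbf 1'a_i=1$ and $|a_i|\le2$. Also, $\phi(tK)=\phi(K)$ for $t>0$, so a common change of units in the moments has no effect.

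### 3.2 Unbiasedness

**Theorem 2.** *Let $r\ge4$ and $\alpha\in(0,1)$. There is an $\epsilon>0$, depending only on $r$ and $\alpha$, such that $\phi(K)\in[0,1]$ for every symmetric $K$. The resulting rule is strictly unbiased in every Gaussian design.*

### Proof of Theorem 2

Constants in this proof depend only on $r$. Write
$$
K=\kappa\mathbf 1\mathbf 1'+N,\qquad \kappa=\mathbf 1'K\mathbf 1/r^2,\qquad \nu=\|N\|,
$$
where the norm is the operator norm. Let $\eta$ be the second largest singular value of $K$.

We use two standard inequalities. First, if $p$ is a polynomial of degree at most two in a Gaussian vector, then
$$
\sup_y\mathbb P(|p-y|\le s)\le C\,(s/\operatorname{sd}(p))^{1/2} \tag{5}
$$
(Carbery and Wright, 2001). Second, every real random variable $Y$ satisfies
$$
\sup_y\mathbb P(|Y-y|\le t)\le Ct\int_{|x|\le1/t}|\mathbb Ee^{ixY}|\,dx \tag{6}
$$
(Esseen, 1966).

**Lemma 4 (small training blocks).** *For $0<s\le t$, the following hold whenever the denominators are positive:*
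$$
\mathbb P_U(\delta\le s)\le C(s/\nu)^{1/2}, \tag{7}
$$
$$
\mathbb P_U(|h|\le t,\ \delta\le s)\le C(st)^{1/2}/\nu, \tag{8}
$$
$$
\mathbb P_U(|h|\le t,\ \delta\le t)\le C\,t^{3/2}/(\|K\|\,\eta^{1/2}). \tag{9}
$$

*Proof.* Start with the unconditioned frame. By the Gram–Schmidt decomposition, there are variables $R_1,R_2,R_3$, independent of the frame, such that
$$
z=R_1u_3,\qquad \tilde z=R_2u_3+R_3u_4
$$
are independent standard normal vectors. Intersect each event in the lemma with the conditioning event and with $\{R_1,R_2,R_3\in[1,2]\}$. The probability of this intersection is a positive constant times the probability to be bounded.

On the intersection, $\mathbf 1'z$ and $\mathbf 1'\tilde z$ lie in $[1/2,4\sqrt r]$. The vectors $a=z/(\mathbf 1'z)$ and $\tilde a=\tilde z/(\mathbf 1'\tilde z)$ are convex combinations of $a_3$ and $a_4$. Hence $a'Ka$ and $\tilde a'K\tilde a$ are both within $\delta$ of $h$.

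Now condition only on the values of $\mathbf 1'z$ and $\mathbf 1'\tilde z$ in this interval. Then $a$ and $\tilde a$ are independent nondegenerate Gaussian vectors on the hyperplane $\{\mathbf 1'a=1\}$. On that hyperplane $a'Ka=\kappa+a'Na$, and this is constant only if $N=0$. By compactness its standard deviation is at least $\nu/C$.

The event in (7) implies $|\tilde a'K\tilde a-a'Ka|\le2s$. The event in (8) also implies $|a'Ka|\le2t$. Applying (5) to $\tilde a$ given $a$, and then to $a$, proves both bounds.

The event in (9) implies $|z'Kz|\le Ct$ and $|\tilde z'K\tilde z|\le Ct$. The characteristic function of $z'Kz$ has modulus at most
$$
(1+4\|K\|^2x^2)^{-1/4}(1+4\eta^2x^2)^{-1/4}\le(\|K\||x|)^{-1/2}(\eta|x|)^{-1/4}.
$$
By (6), each of these two independent events has probability at most $Ct^{3/4}\|K\|^{-1/2}\eta^{-1/4}$. ∎

**Lemma 5 (range and continuity).** *For sufficiently small $\epsilon=\epsilon(r,\alpha)$, every symmetric $K$ satisfies $\mathbb E_U|L_{12}g|\le1$ and $0\le\phi(K)\le1$. Moreover, $\phi$ is continuous at every $K$ of rank at least two.*

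*Proof.* If $K$ has rank at most one, then $D=0$ and $\phi(K)=\alpha$. So assume $\eta>0$, which also gives $\nu>0$.

We have $|D|\le\delta(2|h|+\delta)$. With $x=\delta/|h|$, it follows that $\rho^3\ge x^2/(2+x)$. If $\omega>0$, then $\rho<1/2$, so $x<1$ and $x\le2\rho$. Thus, whenever $\omega>0$,
$$
\delta\le2\epsilon|h|\le|h|,\qquad \omega\le1-\frac{\delta}{2\epsilon|h|}. \tag{10}
$$

*Case 1: $\nu\le|\kappa|/32$.* Put $\lambda=\nu/|\kappa|$. Every $L_{ij}$ is within $4\nu$ of $\kappa$. Hence $h$ and $L_{12}$ have the sign of $\kappa$, and
$$
|h|\le2|\kappa|,\qquad L_{12}/h\le1+10\lambda .
$$
By (7), there is a constant $c_1>0$ such that $\delta\ge c_1\nu$ with probability at least one half. If $\epsilon\le c_1/80$, then (10) gives
$$
\mathbb E_U\,\omega\le1-\tfrac12\min\{1,\;c_1\lambda/(4\epsilon)\}\le1-10\lambda .
$$
Therefore $0\le\mathbb E_U[\omega L_{12}/h]\le1$, and $\mathbb E_U|L_{12}g|\le 1$. We obtain $\phi\in[\alpha,1]$ if $\kappa>0$, and $\phi\in[0,\alpha]$ if $\kappa<0$.

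*Case 2: $\nu>|\kappa|/32$.* Scale so that $\|K\|=1$. Then $\nu\ge1/(32r+1)$ and $|L_{12}|\le4$.

When $\omega>0$, the larger singular value of the training block is at most $3|h|$, and the smaller is at most $4\eta$. So $|D|\le12\eta|h|$. Together with $\rho<\epsilon$ and (10), this shows that $\omega>0$ and $|h|\le t$ imply
$$
\delta\le\epsilon t\min\{2,\;3(\eta/t)^{1/3}\}\le t .
$$
By (8) and (9),
$$
\begin{aligned}
\mathbb E_U\big[\omega/|h|\,;\ t/2<|h|\le t\big]
&\le C\min\big\{\epsilon^{1/2},\ \epsilon^{1/2}(\eta/t)^{1/6},\ (t/\eta)^{1/2}\big\}\\
&\le C\epsilon^{1/4}\min\{\eta/t,\ t/\eta\}^{1/6}.
\end{aligned}
$$
Summing over $t=2^j$, $j\in\mathbb Z$, gives $\mathbb E_U|L_{12}g|\le C\epsilon^{1/4}$, uniformly in $\eta$. Choose $\epsilon$ so that this is at most $\min(\alpha,1-\alpha)$.

*Continuity.* Let $K_0$ have rank at least two. Its restriction to a uniformly random plane is almost surely nonsingular, so $D\ne0$ almost surely. The multiplier $g$ is continuous at every training block with $D\ne0$. This is clear if $h\ne0$. If $h=0$, then $\delta>0$, and $g$ vanishes nearby by (10).

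For $K$ near $K_0$, a dyadic sum using (9) and (10) gives $\mathbb E_U[|L_{12}g|\,;\,|h|\le t]\le C(K_0)\,t^{1/2}$. The integrands are therefore uniformly integrable, and continuity follows. ∎

*Proof of Theorem 2.* Draw $U$ independently of the data, and put $Z_i=\sum_ja_{ij}X_j$. Given $U$, the vectors $Z_1,\dots,Z_4$ are independent, with $Z_i\sim N(\mu,|a_i|^2\Sigma)$. Moreover, $L_{ij}=Z_i'AZ_j$. So, given $U$, the variable $L_{12}$ has mean $\Delta(\mu)$ and is independent of $g$.

Lemma 5 gives $\mathbb E|L_{12}g|\le1$. Since $\mathbb E[|L_{12}|\mid U]>0$, the conditional mean $\mathbb E[g\mid U]$ is almost surely finite, and
$$
\beta(\mu,\Sigma)-\alpha=\mathbb E_U\big[\Delta(\mu)\,\mathbb E[g\mid U]\big]. \tag{11}
$$

It remains to show that $\mathbb E[g\mid U]>0$. Let $x$ and $y$ be unit eigenvectors of $A$ with eigenvalues $1$ and $-1$. At $Z_3=Rx$ and $Z_4=Rx+y$, we have $h=R^2$, $\delta=1$ and $D=-R^2$. Thus $\rho=R^{-4/3}$. For large $R$, the multiplier $g$ is positive near this point, and $(Z_3,Z_4)$ has a positive density. ∎

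### 3.3 When there are at most two overidentifying restrictions

Only the cases $d=1$ and $d=2$ remain. The second uses integration by parts in the manner of Wijsman (1958), followed by an average that restores boundedness.

**Theorem 3.** *In a Gaussian design with $d\le2$ and $r\ge d+1$, a strictly unbiased fold rule exists for every $\alpha\in(0,1)$. Consequently, in any Gaussian design, the following are equivalent:*

1. *$r\ge r_*$;*
2. *a nontrivial exact fold rule exists;*
3. *a strictly unbiased fold rule exists.*

*Proof.* It suffices to find a bounded $\psi$ whose mean has the sign of $\Delta(\mu)$. Adding a small positive multiple of $\psi$ to $\alpha$ then gives the rule. We use $d+1$ folds.

Express the projected fold averages in orthonormal coordinates on the ranges of $J_1$ and $J_2$. If $d_1\ne d_2$, append an independent standard normal coordinate to the shorter vector in each fold. These extra variables are integrated out at the end. We obtain $X_j^{(1)},X_j^{(2)}\in\mathbb R^d$. For an orthogonal matrix $O$, put
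$$
Y_j=X_j^{(1)}+OX_j^{(2)},\qquad V_j=X_j^{(1)}-OX_j^{(2)} .
$$
Their means $y$ and $v$ satisfy $y'v=\Delta(\mu)$.

If $d=1$, take $O=1$ and $\psi=\operatorname{sgn}(Y_1)\operatorname{sgn}(V_2)$.

Let $d=2$. Write $Y$ for the $3\times2$ matrix with rows $Y_j'$, and let $\Lambda=\operatorname{Var}(Y_j)^{-1}$. Let $\nabla$ be the $3\times2$ matrix of operators $\partial_{ja}=\partial/\partial Y_{ja}$. Let $n_j$ be the cofactor of entry $j$ in the first column of $[\mathbf 1,\nabla]$. Then
$$
\sum_jn_j=\det[\mathbf 1,\nabla],\qquad \sum_j\partial_{ja}n_j=0\quad(a=1,2).
$$
For a smooth function $\chi$ with compact support in $\{\det[\mathbf 1,Y]\ne0\}$, define $\mathsf H_j\chi=n_j(\chi/\det[\mathbf 1,Y])$.

Each term of $\det[\mathbf 1,\nabla]$ differentiates in two distinct folds. Gaussian integration by parts therefore replaces this operator by the factor $\det[\mathbf 1,(Y-\mathbf 1y')\Lambda]=\det\Lambda\cdot\det[\mathbf 1,Y]$. Using also $\sum_j\partial_{ja}n_j=0$, we get
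$$
\mathbb E\sum_j\mathsf H_j\chi=\det\Lambda\cdot\mathbb E\chi,\qquad \mathbb E\sum_j(\mathsf H_j\chi)(Y_j-y)=0 .
$$
Since $\mathbb E[V_j\mid Y]=v+\Gamma(Y_j-y)$ for one matrix $\Gamma$, it follows that
$$
\mathbb E\sum_j(\mathsf H_j\chi)Y_j=(\det\Lambda\cdot\mathbb E\chi)\,y,\qquad
\mathbb E\sum_j(\mathsf H_j\chi)V_j=(\det\Lambda\cdot\mathbb E\chi)\,v .
$$

Fix one such $\chi\ge0$ that is not identically zero, and set
$$
\chi_a=\sum_j(\mathsf H_j\chi)Y_{ja},\qquad \psi_O=\sum_{a=1}^2\sum_j(\mathsf H_j\chi_a)V_{ja}.
$$
Applying the last two identities in turn gives $\mathbb E\psi_O=(\det\Lambda)^2\,\mathbb E\chi\cdot\Delta(\mu)$, which has the required sign.

Finally, let $\psi$ be the average of $\psi_O$ over uniform planar rotations $O$. Put $R=\max_j|X_j^{(2)}|$. Compact support gives
$$
|\psi_O|\le C(1+R)\,1\{\max_j|Y_j|\le C\}.
$$
The indicator requires a uniform point on a circle of radius $R$ to fall in a disc of fixed radius. This has probability at most $C/(1+R)$, so $\psi$ is bounded.

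The equivalence now follows from Theorems 1 and 2. ∎

## 4 NONLINEAR MODELS AND DEPENDENT DATA

### 4.1 Statistic and assumptions

We now allow nonlinear moments and a data distribution that changes with $T$. The dimensions and the number of folds $r\ge4$ are fixed.

Stack the two models, writing $\theta=(\theta^{(1)},\theta^{(2)})$ and $\bar f_j=(\bar f_j^{(1)},\bar f_j^{(2)})$. Let $\bar f$ be the average of the $\bar f_j$. Let $\theta_0$ collect the population minimizers, and let $\hat\theta$ collect the full-sample GMM estimators. Put $\mu_T=\sqrt n\,\mathbb E\bar f_j(\theta_0)$.

Let $\hat G$ be the Jacobian of $\bar f$ at $\hat\theta$, and let $\hat J$ project onto the orthogonal complement of its range. We apply Algorithm 1 to
$$
\hat K_{jl}=\hat X_j'A_0\hat X_l,\qquad \hat X_j=\sqrt n\,\hat J\bar f_j(\hat\theta),\qquad A_0=\operatorname{diag}(I_{q_1},-I_{q_2}).
$$
This is a fold rule, and each model is estimated once. In the Gaussian design, $\hat K=K$.

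**Assumption 1 (fold central limit theorem).** The vectors $\xi_j=\sqrt n\,\bar f_j(\theta_0)-\mu_T$ converge jointly to independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$.

**Assumption 2 (smoothness).** Each $\bar f_j$ is continuously differentiable. There is a block diagonal matrix $G=\operatorname{diag}(G_1,G_2)$ of full column rank such that, for every $R$,
$$
\sup_{|\theta-\theta_0|\le R/\sqrt n}\|\partial\bar f_j/\partial\theta'-G\|\overset{p}{\to}0 .
$$
The population Jacobian $G_T$ at $\theta_0$ converges to $G$ and satisfies the first-order condition $G_T'\mu_T=0$.

**Assumption 3 (estimation).** We have $\hat\theta-\theta_0=O_p(n^{-1/2})$, and $\hat G'\bar f(\hat\theta)=0$ with probability tending to one.

Assumption 1 follows from a functional central limit theorem with nonsingular long-run covariance. It excludes models that share an identical moment at $\theta_0$. For root-$n$ estimation under misspecification with fixed weights, see Hall and Inoue (2003). The Gaussian design satisfies all three assumptions for fixed $\Sigma$ and any sequence of means.

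### 4.2 Size and power

The strength of the comparison is measured by
$$
s_T=\frac{Q_0^{(1)}-Q_0^{(2)}}{n^{-1}+\big\{(Q_0^{(1)}+Q_0^{(2)})/n\big\}^{1/2}}=\frac{\mu_T'A_0\mu_T}{1+|\mu_T|}.
$$

**Theorem 4.** *Let $r\ge4$, let $\phi$ be the rule of Theorem 2, and suppose that Assumptions 1–3 hold and $s_T\to s\in[-\infty,\infty]$.*

*(a) If $s=0$, then $\mathbb E\phi(\hat K)\to\alpha$. In particular, this holds under $\mathrm H_0$ whether the models are correct, locally misspecified or globally misspecified.*

*(b) If $s>0$, then $\liminf\mathbb E\phi(\hat K)>\alpha$. If $s<0$, then $\limsup\mathbb E\phi(\hat K)<\alpha$.*

*(c) If $s=\infty$, then $\mathbb E\phi(\hat K)\to1$. If $s=-\infty$, then $\mathbb E\phi(\hat K)\to0$.*

**Remark 2.** The rate in (c) is optimal. In the Gaussian design, shortening the longer of the two projected mean vectors moves $\mu$ to the null by a distance of at most $1+|s_T|$. If $s_T$ is bounded, the Neyman–Pearson lemma keeps the power of every level-$\alpha$ test away from one. This is so even if the test uses all observations and knows $\Sigma$.

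**Remark 3.** If $r<r_*$, Corollary 1 shows that no sequence of fold rules satisfies both (a) and (b). Nor can it satisfy both (a) and (c), as one sees by letting $\mu$ diverge slowly enough along a ray with $\Delta(\mu)>0$.

*Proof of Theorem 4.* Define $J$, $A$ and $\Delta$ from $G$ as in Section 2, so that $A=JA_0J$. Put $u=\sqrt n(\hat\theta-\theta_0)$. The assumptions give $\hat J\overset{p}{\to}J$ and
$$
\sqrt n\,\bar f_j(\hat\theta)=\mu_T+\xi_j+Gu+o_p(1).
$$
By the sample first-order condition, $\hat J$ fixes the average of these vectors with probability tending to one. With $\bar\xi=r^{-1}\sum_j\xi_j$, we obtain
$$
\hat X_j=\mu_T+e_j,\qquad e_j=\bar\xi+Gu+J(\xi_j-\bar\xi)+o_p(1). \tag{12}
$$
In particular, $e_j=O_p(1)$ and $Je_j=J\xi_j+o_p(1)$. Every subsequence has a further subsequence that falls into one of the following three cases.

*Case 1: $\mu_T\to\mu$.* Then $J\mu=\mu$ and $s=\Delta(\mu)/(1+|\mu|)$. Since $\hat X_j=\hat J\hat X_j$, we have $\hat X_j=J(\mu+\xi_j)+o_p(1)$. So $\hat K$ converges in distribution to the matrix $K$ of the Gaussian design, which almost surely has rank at least two. By Lemma 5, $\mathbb E\phi(\hat K)\to\beta(\mu,\Sigma)$. By Theorem 2, $\beta-\alpha$ has the sign of $s$.

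In the other two cases, $|\mu_T|\to\infty$ and $\mu_T/|\mu_T|\to\bar\mu$. The population first-order condition gives $J\bar\mu=\bar\mu$. So $x=A_0\bar\mu$ is a unit vector with $Jx=x$, and (12) yields
$$
\frac{\hat K_{jl}}{|\mu_T|}=\frac{\mu_T'A_0\mu_T}{|\mu_T|}+x'\xi_j+x'\xi_l+o_p(1). \tag{13}
$$

*Case 2: $|\mu_T|\to\infty$ and $s$ is finite.* The matrix in (13) converges in distribution to $K^\infty_{jl}=y_j+y_l$, where the $y_j$ are independent $N(s/2,x'\Sigma x)$. This matrix almost surely has rank two. By scale invariance and Lemma 5, $\mathbb E\phi(\hat K)\to\mathbb E\phi(K^\infty)$.

For $K^\infty$ we have $L_{ij}=z_i+z_j$, where the variables $z_i=\sum_ja_{ij}y_j$ are independent normals given $U$. Thus, given $U$, the variable $L_{12}$ has mean $s$ and is independent of $g$. Also $\rho^3=|z_3-z_4|/|z_3+z_4|$, so $g>0$ with positive probability. The argument for (11) shows that $\mathbb E\phi(K^\infty)-\alpha$ has the sign of $s$.

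*Case 3: $s$ is infinite.* This forces $|\mu_T|\to\infty$. By (13), uniformly in $U$,
$$
L_{ij}=\mu_T'A_0\mu_T+O_p(|\mu_T|).
$$
Hence, uniformly in $U$, we have $L_{12}/h\overset{p}{\to}1$, the sign of $h$ agrees with that of $s$ with probability tending to one, and $\delta=O_p(|\mu_T|)$. It suffices to prove that $\rho\to0$ in probability, jointly over $U$ and the data. Then $\mathbb E_U\omega\overset{p}{\to}1$, and $\phi(\hat K)$ tends in probability to one or zero according to the sign of $s$.

Put $Z_i=\sum_ja_{ij}\hat X_j$ and $V=Z_4-Z_3$. Subtracting the first row and column of the training block from the second gives
$$
D=(Z_3'A_0Z_3)(V'A_0V)-(Z_3'A_0V)^2 .
$$
By (12), $Z_3/|\mu_T|\overset{p}{\to}\bar\mu$ and $V$ converges in distribution to $J\zeta$. Given $U$, the vector $\zeta$ is $N(0,(|a_3|^2+|a_4|^2)\Sigma)$. Therefore
$$
D/|\mu_T|^2\;\overset{d}{\to}\;\zeta'\big(\Delta(\bar\mu)A-xx'\big)\zeta .
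$$
The matrix in parentheses is nonzero, because $xx'$ has rank one and $A$ has rank at least two. So the limit is almost surely nonzero, and $1/|D|=O_p(|\mu_T|^{-2})$. It follows that
$$
\rho^3=\frac{\delta^3}{|hD|}=O_p\!\left(\frac{|\mu_T|}{|\mu_T'A_0\mu_T|}\right)=o_p(1).
$$
This proves (c). Together with Cases 1 and 2, it also proves (a) and (b). ∎

## 5 CONCLUSION

The number of folds plays no role in the consistency of CV for GMM, but it decides whether the comparison can be made unbiased. In the Gaussian design with unknown covariance, a nontrivial unbiased fold rule exists exactly when $r\ge\min\{4,1+\max(d_1,d_2)\}$. Once either model has three overidentifying restrictions, no function of two or three fold moments has this property. With four folds, one rule has it in every dimension. Under Assumptions 1–3, that rule also has asymptotically exact size and the optimal detection rate in nonlinear models.

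The constructions are meant to establish the threshold. They are randomized, the constant $\epsilon$ is conservative, and we make no claim about their power in small samples. Exact tests can have unattractive rejection regions (Perlman and Wu, 1999). Two questions remain open: how much power an unbiased four-fold rule can attain, and how small the bias of a useful three-fold rule can be.
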